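\documentclass{article}
\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal{R}}

\title{A One-Swap Proof of the Impossibility Theorem\\ for Conflictual Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delemazure, Janeczko, Kaczmarczyk, and Szufa proved that a rule selecting pairs of candidates cannot satisfy conflict consistency, matching domination, and conflict monotonicity together. We prove their theorem with a single swap of adjacent candidates and no case distinction. The argument works for every fixed number $n\ge 2$ of voters and $m\ge 4$ of candidates. It is minimal in its numbers of voters, candidates, swaps, and axioms: the three axioms are compatible when $n=1$ or $m\le 3$, and any two of them are always compatible.
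\end{abstract}

\section{Introduction}

Rankings tell us which options a group likes, but also which options it disagrees about. The organizer of a debate, for example, may care more about the latter. She would look for two proposals that the participants rank far apart and in opposite orders.

\citet{DJKS} formalized this task through \emph{conflictual rules}, which map a profile of rankings to one or more pairs of candidates. Their main theorem says that three natural requirements on such rules clash. The voters should disagree about a selected pair whenever possible. No other pair should split the voters in the same proportions and more sharply. Finally, a selected pair should stay selected when a voter moves its members further apart.

Related work measures the polarization of a whole election \citep{FKSSW} or the divisiveness of a single candidate \citep{CGHMN}. For the latter problem, \citet{Endriss} proves impossibility results with different axioms. \citet{OGGHT} study how much preference information is needed to compute measures of disagreement, including the scores used by conflictual rules. For the theorem of \citet{DJKS}, we know of no proof other than the original one.

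That proof is already short. It starts from a profile in which only two pairs can be selected, and branches on which of them is. In the first case it makes two swaps and reaches a contradiction. The second case, which leads to a different profile, is left to the reader as analogous.

\paragraph{Our Contributions.}
We observe that one swap pulls \emph{both} pairs apart, and that after this swap \emph{both} are dominated, by the same comparison. This removes the case distinction and the repeated use of monotonicity (Section~\ref{sec:impossibility} and Table~\ref{tab:comparison}). The starting profile, the dominating pair, and the idea of exchanging the two voters all come from \citet{DJKS}. What is new is that one swap settles both cases. The same swap proves the theorem for all $n\ge2$ and $m\ge4$. In Section~\ref{sec:minimality}, which the proof does not depend on, we show that no proof can use fewer voters, candidates, swaps, or axioms.

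\begin{table}[t]
\centering
\begin{tabular}{l|c|c|c}
\toprule
 & Original proof & This proof & Minimum \\
\midrule
Cases & 2 & 1 & 1 \\
Swaps per case & 2 & 1 & 1 \\
Profiles visited & 4 & 2 & 2 \\
\bottomrule
\end{tabular}
\caption{Size of the two proofs. The profile count includes intermediate profiles, with the second case of the original proof completed by symmetry. Both proofs use two voters and four candidates.}
\label{tab:comparison}
\end{table}

\section{Preliminaries}

We use the model of \citet{DJKS}. There is a set $C$ of $m\ge2$ candidates and a set $V$ of $n\ge1$ voters. A \emph{profile} gives each voter a strict ranking of $C$, called her vote. A \emph{rule} $\R$ assigns to each profile $P$ a nonempty set $\R(P)$ of unordered pairs of candidates, the \emph{selected} pairs.

Let $v(a)$ be the position of $a$ in the vote of $v$, counted from the top, and let $v(ab)=v(b)-v(a)$. Thus $v(ab)>0$ means that $v$ prefers $a$ to $b$, and $V^{a\succ b}$ denotes the set of such voters. The \emph{distance} between $a$ and $b$ in this vote is $|v(ab)|$. The pair $\{a,b\}$ is \emph{conflicting} if both $V^{a\succ b}$ and $V^{b\succ a}$ are nonempty.

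A \emph{swap} exchanges two adjacent candidates in one vote. It \emph{stretches} $\{a,b\}$ if it increases the distance between $a$ and $b$ in that vote.

\section{Impossibility of Conflictual Rules}\label{sec:impossibility}

We first recall the three axioms of \citet{DJKS}, and then prove that they are incompatible.

\subsection{The Axioms}

\begin{definition}[Conflict Consistency]
A rule is \emph{conflict consistent} if, in every profile that has a conflicting pair, all selected pairs are conflicting.
\end{definition}

A conflicting pair $\{x,y\}$ \emph{dominates} a conflicting pair $\{z,w\}$ if there is a bijection $f\colon V\to V$ such that, for every voter $v$, the numbers $v(xy)$ and $f(v)(zw)$ have the same sign and
\[
|v(xy)|\ge|f(v)(zw)|,
\]
with strict inequality for at least one voter. Pairs are unordered, so their members may be named in either order, as they are in the original proof.

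\begin{definition}[Matching Domination]
A rule satisfies \emph{matching domination} if no pair that it selects in a profile is dominated in that profile.
\end{definition}

\begin{definition}[Conflict Monotonicity]
A rule is \emph{conflict monotonic} if every selected pair remains selected after any swap that stretches it.
\end{definition}

\subsection{The One-Swap Proof}

\begin{theorem}[\citealp{DJKS}]\label{thm:main}
Conflict consistency, matching domination, and conflict monotonicity are incompatible, already for rules on profiles with two voters and four candidates.
\end{theorem}

\begin{proof}
Suppose that $\R$ satisfies all three axioms, and consider the profiles
\[
P:\ \begin{array}{l}
v_1\colon a\succ b\succ c\succ d\\
v_2\colon b\succ \mathbf{a}\succ \mathbf{d}\succ c
\end{array}
\qquad\qquad
Q:\ \begin{array}{l}
v_1\colon a\succ b\succ c\succ d\\
v_2\colon b\succ \mathbf{d}\succ \mathbf{a}\succ c.
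\end{array}
\]
The conflicting pairs of $P$ are $\{a,b\}$ and $\{c,d\}$, so $\R(P)$ contains one of them. The swap from $P$ to $Q$ stretches both, so $\R(Q)$ contains one of them too. But in $Q$,
\[
\bigl(v_1(ad),v_2(ad)\bigr)=(3,-1),\qquad
\bigl(v_2(ba),v_1(ba)\bigr)=\bigl(v_2(dc),v_1(dc)\bigr)=(2,-1).
\]
Hence $\{a,d\}$ dominates both, with $f$ exchanging the two voters. This contradicts matching domination.
\end{proof}

The original proof moves $a$ to the bottom of the second vote when $\{a,b\}$ is selected. Its mirror image moves $d$ to the top when $\{c,d\}$ is selected. Both routes pass through $Q$, and neither needs to go further.

\begin{remark}
Monotonicity was used only to get $\R(P)\cap\R(Q)\neq\emptyset$. So Theorem~\ref{thm:main} still holds if we merely require that, when a swap stretches \emph{every} selected pair, \emph{at least one} of them remains selected.
\end{remark}

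The same swap works in larger elections.

\begin{corollary}\label{cor:all}
For each fixed $n\ge2$ and $m\ge4$, the three axioms are incompatible for rules on profiles with $n$ voters and $m$ candidates.
\end{corollary}

\begin{proof}
In both $P$ and $Q$, let each additional voter report $b\succ a\succ d\succ c$, and append the additional candidates to all votes in one common order. The conflicting pairs of $P$ do not change. Each additional voter $v$ has $v(ad)=v(ba)=v(dc)=1$, so we extend $f$ by $f(v)=v$.
\end{proof}

\section{Minimality}\label{sec:minimality}

We now ask whether any ingredient of the proof could be spared. The proofs for this section are in Appendix~\ref{app:proofs}. First, the bounds in Corollary~\ref{cor:all} are exact.

\begin{proposition}\label{prop:small}
If $n=1$ or $m\le3$, then some rule on profiles with $n$ voters and $m$ candidates satisfies all three axioms.
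\end{proposition}

Second, each axiom is needed, and so is the exchange of voters. Say that a pair is dominated \emph{voter by voter} if it is dominated with $f$ equal to the identity.

\begin{proposition}\label{prop:axioms}
For all $n\ge1$ and $m\ge2$, each of the following combinations is satisfied by some rule:
\begin{enumerate}
\item[(i)] conflict consistency and matching domination;
\item[(ii)] conflict monotonicity and matching domination;
\item[(iii)] conflict consistency, conflict monotonicity, and never selecting a pair that is dominated voter by voter.
\end{enumerate}
\end{proposition}

Part~(i) is due to \citet[Proposition~2]{DJKS}. It shows that every proof of Theorem~\ref{thm:main} must invoke monotonicity, and hence needs at least one swap and two profiles. The rule we use for part~(ii) appears in their Remark~1, where it is set aside because it fails conflict consistency.

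\section{Conclusions and Future Work}

The impossibility theorem for conflictual rules follows from two profiles that differ by one swap, and it holds exactly when there are at least two voters and four candidates. Proposition~\ref{prop:axioms}(iii) shows that the clash disappears if distances are compared only within each vote. The rule witnessing this may return many tied pairs. It would be interesting to know whether a more decisive rule has the same properties.

\appendix

\section{Missing Proofs}\label{app:proofs}

For a profile $P$, let $T_P(a,b)=\sum_{v\in V}|v(ab)|$. Up to normalization, this is the discrepancy of \citet{DJKS}. Two facts follow directly from the definitions.
\begin{enumerate}
\item[(F1)] If $\{x,y\}$ dominates $\{a,b\}$ in $P$, then $T_P(x,y)>T_P(a,b)$.
\item[(F2)] A swap that stretches $\{a,b\}$ keeps their order and raises their distance by exactly one. It changes every other distance in that vote by at most one.
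\end{enumerate}

A profile has no conflicting pair exactly when all votes are identical. On such a profile, all rules below select only the pair formed by the top and the bottom candidate. This pair is undominated and cannot be stretched, so no axiom is violated there. It remains to treat profiles that have a conflicting pair.

\subsection{Proof of Proposition~\ref{prop:small}}

\begin{proof}
For $n=1$ no profile has a conflicting pair, and for $m=2$ the only possible rule satisfies the axioms. So let $m=3$. Call a pair \emph{safe} in $P$ if it is conflicting in $P$ and undominated in every profile obtained from $P$ by stretching it zero or more times. A safe pair stays safe when stretched. Hence selecting all safe pairs satisfies the three axioms, provided that a safe pair exists.

Let $\{a,b\}$ maximize $T_P$ among the conflicting pairs of $P$. Suppose that it is not safe, so that stretching it leads to a profile $Q$ in which another pair dominates it. The two pairs share a candidate, so we may name the other pair $\{b,c\}$. By (F1) we have $T_Q(b,c)>T_Q(a,b)$, and (F2) then gives $T_P(b,c)>T_P(a,b)$. Thus $\{b,c\}$ is not conflicting in $P$.

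Reversing all votes preserves conflict, stretching, and domination, so we may assume that all voters in $P$ prefer $b$ to $c$. Writing votes as words, those in $P$ are among $abc$, $bac$, and $bca$. The only available stretches are $abc\to acb$ and $bac\to bca$. So the votes in $Q$ are among the following:
\[
\begin{array}{c|cccc}
v & abc & acb & bac & bca\\ \hline
v(ab) & 1 & 2 & -1 & -2\\
v(bc) & 1 & -1 & 2 & 1
\end{array}
\]
Let $n_{acb}$, $n_{bac}$, and $n_{bca}$ count the respective votes in $Q$. There, $V^{c\succ b}$ consists of the $acb$ voters, and it is nonempty because $\{b,c\}$ is conflicting. The bijection witnessing domination maps this set onto $V^{a\succ b}$ or onto $V^{b\succ a}$, and every voter in the image must have $|v(ab)|=1$. This excludes $V^{a\succ b}$, which contains the $acb$ voters. So the image is $V^{b\succ a}$, which forces $n_{bca}=0$ and $n_{bac}=n_{acb}$. But then
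\[
T_Q(a,b)=n+n_{acb}=n+n_{bac}=T_Q(b,c),
\]
contradicting (F1).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:axioms}}

\begin{proof}
For (i), select the pairs that maximize $T_P$ among the conflicting pairs. They are undominated by (F1).

For (ii), select the pairs that maximize $T_P$ among all pairs. They are undominated by (F1), and remain maximizers when stretched by (F2).

For (iii), select all conflicting pairs that are not dominated voter by voter. This set contains the pairs selected in (i), so it is nonempty, and only monotonicity needs checking. Let $\{a,b\}$ be selected, and stretch it by changing a vote $v$ into $v'$. The pair is still conflicting. Suppose that $\{x,y\}$ now dominates it voter by voter. Then $|v'(xy)|\ge|v'(ab)|\ge2$, so $x$ and $y$ are not the two swapped candidates. The swap has therefore kept the order of both pairs, and (F2) gives
\[
|v(xy)|-|v(ab)|\ \ge\ |v'(xy)|-|v'(ab)|.
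\]
No other vote has changed, so $\{x,y\}$ dominated $\{a,b\}$ voter by voter before the swap as well. This contradicts the assumption that $\{a,b\}$ was selected.
\end{proof}

\end{document}
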